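# Cheap Outliers, Expensive Bulk: The Cost of Raising the Stable Step Size in Wide-Output Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The top eigenvalue of the neural tangent kernel (NTK) decides whether a step size is stable at a given minimum. Gradient descent can, however, move to a flatter minimum. We determine how much loss it must incur to do so, for squared loss, an interpolating start, and tiny random perturbations. Our main model has a linear first layer, an output activation with slopes bounded away from zero, and a fixed number of linearly independent inputs. Up to constants and a small spectral margin, the cumulative loss needed to make a step size stable equals the number of eigenvalues that must be moved. Learning-rate warm-up achieves this cost, and no schedule does better. For Gaussian weights, one input, and output dimension proportional to width, we obtain an explicit critical step size strictly above the local stability threshold. Below it the cost is bounded independently of width. Above it the cost is at least proportional to width. With derivative gates frozen, we compute the leading constant for slow warm-up and show that it clips the Marchenko–Pastur law. For arbitrary smooth hidden layers we prove a weaker statement: at bounded cost, warm-up reaches a minimum whose top eigenvalue is either no longer isolated or close to a floor imposed by the labels.

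## 1 Introduction

At a zero-error solution of squared loss, gradient descent is linearly stable when $\eta<2/\lambda_1(\Theta)$, where $\Theta$ is the NTK. Anonymous (2027) showed that in networks with many outputs, this threshold can be set by one outlier that is invisible in the limiting eigenvalue distribution. Networks with the same spectral bulk can therefore have different stable learning rates.

Training need not stay at the minimum where that eigenvalue is measured. A step size above the threshold can produce a loss spike followed by convergence in a flatter region (Lewkowycz et al., 2020). Warm-up uses this effect to reach step sizes that are initially unstable (Gilmer et al., 2022; Kalra & Barkeshli, 2024). The local threshold predicts the first spike. It does not say whether a few spikes suffice or whether their number grows with the network. We ask:

> *How much loss must gradient descent incur to make a given step size stable, and which part of the spectrum sets that cost?*

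We answer this for a network with a linear first layer and an increasing output activation, started at an interpolating minimum. Each eigenvalue that must be moved costs a constant amount of cumulative loss (Theorem 3.1). An outlier is therefore cheap. The bulk can also be shifted cheaply, by shrinking the hidden activation, but only until the labels forbid further shrinking. After that, a positive fraction of the eigenvalues must be moved individually.

For Gaussian weights and one input, this gives a sharp transition from bounded cost to cost proportional to width (Theorem 3.2). The transition always lies strictly beyond the local threshold. With frozen gates we compute the cost of slow warm-up to leading order, together with the final spectrum (Theorem 3.3). For arbitrary smooth hidden layers, we show that an isolated top eigenvalue can stop warm-up only near a floor imposed by the labels (Theorem 3.4). We do not locate the transition in that generality.

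The argument has two parts. A Lyapunov function controls gradient descent within distance of order $\sqrt\varepsilon$ of a minimum with stability margin $\varepsilon$. This neighborhood can contain minima with arbitrarily many unstable directions. Convexity of the NTK in suitable coordinates then supplies a nearby stable minimum at each stage of warm-up.

## 2 Related Work

Anonymous (2027) computes NTK outliers by Gaussian conditioning and derives local stability thresholds. We use the network of their Appendix C.2, their center and tail gates, and their conditioning step. Lauditi et al. (2026) study outliers during training by dynamical mean-field theory, and observe that large output dimensions lead training to restructure the bulk.

Cohen et al. (2021) documented training at the edge of stability. Damian et al. (2023) identified the mechanism by which oscillation lowers sharpness. Cohen et al. (2025) model it for several unstable eigenvalues, and Berthier (2026) derives their model perturbatively. Local convergence theorems near a manifold of minima are due to MacDonald et al. (2025) in codimension one, MacDonald & Vidal (2026) near flat minima, and Gan (2026) for a simple top eigenvalue. Wang et al. (2022) and Ghosh et al. (2025) treat structured factorization problems with large steps. Our question requires estimates that stay uniform when the number of unstable directions is proportional to width. We also need lower bounds valid for all schedules.

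Several ingredients are borrowed. Measuring progress against a well-chosen comparison point is standard in online learning, and Wu et al. (2024) use it for large steps. The two-trajectory argument in Appendix B is that of Jin et al. (2017). The balance identity in Appendix E is the discrete form of a conservation law in Du et al. (2018). Mulayoff & Michaeli (2020) characterize the flattest minima of linear networks.

## 3 Theoretical analysis

Let $F:\mathbb R^p\to\mathbb R^q$ be the residual, with $p\ge3$. Set $\mathcal L=\frac12|F|^2$, $\Theta=\partial F\,\partial F^\top$, and $S=\lambda_1(\Theta)$. We call $S$ the sharpness. Here $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. A *zero* is a point where $F=0$.

A *run* from a zero $\theta_0$, and its *cost*, are
$$\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t)+\zeta_t,\qquad \mathcal C=\sum_t\eta_t\mathcal L(\theta_t),\qquad \eta_t>0. \tag{1}$$
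The small *kicks* $\zeta_t$ are needed because every zero is a fixed point. A run *attains* $s$ if it converges to a zero with $S\le s$. Every $\eta<2/s$ is then linearly stable.

The *warm-up from $s_0$ to $s$ with decrement $\delta$* has $m=(s_0-s)/\delta$ stages, where $m$ is an integer. Stage $j$ uses step size $2/s_j$, with $s_j=s_0-j\delta$, for $\nu$ blocks of $T$ steps. The first step of each block has an independent kick, uniform in the ball of radius $\sigma$. We take
$$T=\lceil\delta^{-2}\log p\rceil,\qquad \nu=\lceil T^3\delta^{-5}\rceil,\qquad \sigma=\delta^3/\nu. \tag{2}$$
The last stage then continues forever without kicks. This schedule is fixed in advance. Its blocks contain $O(\delta^{-14}\log^4p)$ steps, and its kicks have total norm $O(\delta^2)$. The exponents are not optimized.

### 3.1 The cost counts eigenvalues

Let the inputs be the columns of an invertible $k\times k$ matrix $X$. Any $k$ linearly independent inputs reduce to this case. We train $W\in\mathbb R^{\ell\times n}$ and $U\in\mathbb R^{n\times k}$ in
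$$F(W,U)=\phi(WUX)-\phi(Z),\qquad Z=W_0U_0X. \tag{3}$$
The map $\phi$ acts entrywise and may differ between entries. Each component is piecewise $C^1$ and continuous, with slopes in $[\beta,1]$ for some $\beta>0$. Within distance $1/M_0\le1$ of the corresponding entry of $Z$, it is $C^3$ with second and third derivatives bounded by $M_0$.

Put $H=UX$ and $\Sigma=X^\top X$. At every zero, $WH=Z$. The derivative gate $D=\operatorname{diag}\phi'(Z)$ is therefore the same at all zeros, and the NTK there is
$$\Theta(K,A)=D\,(K\otimes\Sigma+I\otimes A)\,D,\qquad K=WW^\top,\quad A=H^\top H .$$
Fitting the labels forces $K\succeq ZA^{-1}Z^\top$. Hence the sharpness is at least the *floor*
$$\Lambda(A)=\lambda_1\big(\Theta(ZA^{-1}Z^\top,A)\big).$$
With $K_0=W_0W_0^\top$, define
$$N(s)=\min_{A\succ0,\ \Lambda(A)\le s}\#\{\text{eigenvalues of }\Theta(K_0,A)\text{ above }s\},$$
and set $N(s)=\infty$ if no $A$ is admissible. This counts the eigenvalues that remain unstable after the best permitted change of the hidden Gram matrix.

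**Theorem 3.1.** *In (3), suppose $Z$ has rank $k$, and $\|W_0\|$, $\|U_0\|$, $\|X\|$, $\|X^{-1}\|$ and $1/\sigma_k(Z)$ are at most $\kappa$. Fix $s>\varepsilon>0$. There are positive constants $c,C,s_0$, depending only on $k,\beta,\kappa,s,\varepsilon$, and an absolute constant $c_1$, such that the following hold.*

*(a) Suppose $N=N(s-\varepsilon)<\infty$ and $\delta\le[C(M_0+N)]^{-c_1}$. With probability at least $1-1/p$, the warm-up from $s_0$ to $s-\varepsilon/2$ attains $s$ at cost at most $C(1+N)$.*

*(b) If $N(s)=\infty$, no zero has sharpness at most $s$. Otherwise, consider any run with arbitrary step sizes and $\sum_t|\zeta_t|\le c$. If it attains $s$, then*
$$\mathcal C\ge cN(s+\varepsilon)-C.$$
*It cannot come within distance $c$ of a zero with $S\le s$ in fewer than $N(s+\varepsilon)/k^2$ steps.*

The proof is in Appendix C. The smoothness constant $M_0$ affects the length of warm-up but not its cost.

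### 3.2 A sharp transition in Gaussian networks

Consider the output $\phi(Gh/\sqrt n)$, with both $G\in\mathbb R^{\ell\times n}$ and $h\in\mathbb R^n$ trained and $\ell/n\to\alpha\in(0,\infty)$. Initially $G$ is standard Gaussian and $h$ is deterministic with $|h|^2=n$. The target is the initial output. The activation is continuous, has slopes in $[\beta,1]$, and is $C^3$ with bounded derivatives away from finitely many points.

Dividing $G$, $h$ and the residual by $\sqrt n$ gives (3) with $k=1$, the same step sizes, and the same NTK. In these units, an error of order one in each output gives $\mathcal L$ of order one.

Let $g\sim\mathcal N(0,1)$, $\chi=\phi'(g)^2$, and $\bar\chi=\operatorname{ess\,sup}\chi$. For $s>a\bar\chi$, put
$$P_s(a)=\alpha\,\mathbb E\frac{\chi}{s-a\chi},\qquad Q_s(a)=\alpha\,\mathbb E\frac{g^2\chi}{s-a\chi},$$
and set both to $+\infty$ otherwise. Define
$$\begin{aligned}s_{\min}&=\inf\{s:\ Q_s(a)<a\text{ for some }a>0\},\\ s_*&=\inf\{s:\ Q_s(a)<a\text{ and }P_s(a+x)+1/x<1\text{ for some }a,x>0\}.\end{aligned}\tag{4}$$

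We also consider *frozen gates*. Fix $\Omega\subset\mathbb R$ of positive Gaussian measure. Keep the outputs whose initial preactivation lies in $\Omega$, and give them the identity activation. This is the bilinear formula obeyed by the networks of Anonymous (2027, Appendix C.2) inside their initial activation cell. In (4) we then use $\chi=\mathbf 1_\Omega(g)$.

**Theorem 3.2.** *In either model, fix $s>0$. There are $c,C>0$ independent of $n$ such that, with probability tending to one:*

1. *If $s>s_*$, a warm-up attains $s$ at cost at most $C$.*
2. *If $s_{\min}<s<s_*$, a warm-up attains $s$ at cost at most $Cn$. Every run with $\sum_t|\zeta_t|\le c$ that attains $s$ costs at least $cn$. It needs at least $cn$ steps to come within distance $c$ of a zero with $S\le s$.*
3. *If $s<s_{\min}$, no zero has sharpness at most $s$.*

*Moreover, $S(\theta_0)\ge s_*+c$. The warm-ups have length polynomial in $n$. With frozen gates, the warm-up in part 1 has length $O(\log^4n)$.*

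The proof is in Appendix D. The last inequality shows that the local threshold $2/S(\theta_0)$ is never the limit of what bounded cost can achieve.

### 3.3 The exact cost of clipping the bulk

For frozen gates, set
$$y=\alpha\,\mathbb P(g\in\Omega),\qquad e=\alpha\,\mathbb E[g^2\mathbf 1_\Omega(g)],\qquad b=(1+\sqrt y)^2 .$$
The number $e$ is the retained energy $\theta_A$ of Anonymous (2027). The spectral law of $K_0$ tends to the Marchenko–Pastur law $\mu$ of ratio $y$, whose upper edge is $b$. Equation (4) reduces to
$$s_{\min}=2\sqrt e,\qquad s_*=\min_{a>0}\big(a+\max\{b,e/a\}\big)=\begin{cases}b+e/b,&e\le b^2,\\ 2\sqrt e,&e>b^2.\end{cases}\tag{5}$$
For $s>2\sqrt e$, let $\tau(s)$ be the larger root of $t+e/t=s$.

**Theorem 3.3.** *With frozen gates, fix $s>2\sqrt e$ and a sufficiently large constant $s_0$. Warm up from $s_0$ to $s$ with $\delta\le n^{-c_2}$, where $c_2$ is a large absolute constant. In probability, the spectral law of the final matrix $WW^\top$ converges to the law of $\min\{\lambda,\tau(s)\}$ with $\lambda\sim\mu$, and*
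$$\frac{\mathcal C}{n}\longrightarrow\frac y4\int_{\tau(s)}^\infty\mu\big((t,\infty)\big)\,\frac{t^2+e}{t^2-e}\,dt. \tag{6}$$

The proof is in Appendix E. Warm-up leaves the spectrum below $\tau(s)$ unchanged and collects the rest into an atom. When $e<b^2$, the limit (6) is of order $(s_*-s)^{5/2}$ just below $s_*$, and it diverges logarithmically as $s\downarrow s_{\min}$. This is the cost of slow warm-up. Theorem 3.2 shows that its order in $n$ is optimal, but we do not claim that its constant is.

### 3.4 Arbitrary hidden layers

Replace $UX$ in (3) by any $C^3$ feature map $H(\vartheta)\in\mathbb R^{n\times k}$, and train $\theta=(W,\vartheta)$. This includes smooth networks of any depth with a linear output layer. Suppose $Z=W_0H(\vartheta_0)$ has rank $k$.

At a zero, replacing $W$ by the minimum-norm solution $W^\flat=Z(H^\top H)^{-1}H^\top$ gives another zero. Let $\Lambda(\theta)$ be its sharpness.

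**Theorem 3.4.** *Fix $\varepsilon>0$, $s_0\ge\max\{S(\theta_0),\varepsilon\}$, and an integer $1\le N<k\ell$. For all sufficiently small $\delta$, with probability at least $1-1/p$, the warm-up from $s_0$ to $\varepsilon/2$ comes within $\delta$ of a zero $\bar\theta$ satisfying*
$$S(\bar\theta)\le\max\{\lambda_{N+1}(\Theta(\bar\theta)),\ \Lambda(\bar\theta)\}+\varepsilon .$$
*The cost up to that time is at most $CN$, where $C$ depends only on $k,\varepsilon,s_0$ and $\|W_0\|$.*

The proof is in Appendix F. The constant does not depend on width, depth or smoothness. Both quantities on the right are evaluated at $\bar\theta$. The theorem thus identifies what can stop warm-up, but not the level at which this happens.

## 4 Predictions for center and tail gates

We evaluate (5) at the parameters of Anonymous (2027, Appendix C.3), where $\alpha=8$ and $y=0.8$. No simulation is involved.

| Frozen gate | $e$ | Local threshold | Bounded cost below $2/s_*$ | No stable zero above $2/s_{\min}$ |
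|---|---|---|---|---|
| Center | 0.0042 | 0.4358 | 0.5571 | 15.4 |
| Tail | 3.5143 | 0.3443 | 0.4378 | 0.5334 |

At bounded cost, the tail network can be made stable even at the center network's local threshold. The original center and tail activations have flat pieces, which Theorem 3.2 excludes. If those pieces are given slope $\beta>0$, the theorem applies to the nonlinear network itself. The conditions in (4) are strict and monotone in $\beta$, so the thresholds converge to the last two columns as $\beta\to0$.

Two gates with the same $y$ and with $e\le y+\sqrt y$ have the same bulk and the same top eigenvalue (Anonymous, 2027, Theorem 3.1 and Corollary C.2). Their values of $b+e/b$ still differ when their energies do. Thus the limiting spectrum does not determine $s_*$, even when the top eigenvalue is included.

## 5 Conclusion

An outlier determines when gradient descent first becomes unstable. In the networks of Section 3.1, the cost of recovering is determined by how many eigenvalues must move. For Gaussian weights and one input, this gives a critical step size that depends on the gate distribution and the retained energy. Our upper bounds use slow warm-up from an interpolating point. Locating the transition for deep nonlinear networks, and determining what a constant step size can achieve, are not settled here.

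## Organization of the appendix

Appendices A and B analyze gradient descent for a general residual map. Appendices C to F prove Theorems 3.1 to 3.4 in order.

## A Trapping near a stable minimum

For $M\ge2$, call $F$ *$M$-regular* at a zero if the following hold on the ball of radius $1/M$ around it: $F$ is $C^3$, its first three derivatives have norm at most $M$, and $\Theta\succeq1/M$. In Appendices A and B, $O(\cdot)$ hides a factor $M^c$ with $c$ absolute.

**Lemma A.1.** *There is an absolute $c_0$ with the following property. Let $F$ be $M$-regular at a zero $\theta_*$, and let $1/M\le\eta\le M$. Suppose $E:=2-\eta\Theta(\theta_*)\succeq\varepsilon$, where $0<\varepsilon\le1$. Consider a stretch of a run with constant step $\eta$ that starts within distance $d$ of $\theta_*$. Assume $3d\le\sqrt\varepsilon M^{-c_0}$ and that its kicks have total norm at most $d^2M^{-c_0}$.*

*Then the stretch stays within $3d$ of $\theta_*$, and $r_t=F(\theta_t)$ satisfies*
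$$\sum_t\eta\langle r_t,Er_t\rangle\le10d^2.$$
*In particular, its cost is at most $5d^2/\varepsilon$. An infinite stretch with finitely many kicks converges to a zero.*

*Proof.* Replace $F$ by $\sqrt\eta F$, so that $\eta=1$. This replaces $M$ by a power of $M$. Write
$$\xi=\theta-\theta_*,\quad r=F(\theta),\quad J=\partial F(\theta),\quad g=J^\top r,\quad \Theta_*=\Theta(\theta_*).$$
A prime denotes the value at $\theta-g$. Put $B=\partial^2F(\theta_*)$ and $\gamma=\partial F(\theta_*)^\top r$, and define
$$w=J\xi-r,\qquad I_1=\langle r,B[\xi,\gamma]\rangle,\qquad I_2=\langle r,B[\gamma,\gamma]\rangle,$$
$$\Psi=|\xi|^2-\tfrac14|r|^2-2\langle r,\Theta^{-1}w\rangle+\tfrac38I_2 .$$
We have $w=O(|\xi|^2)$ and $|r|^2\le2|\xi|^2+O(|\xi|^3)$. Hence, on a ball of radius $M^{-c}$, the function $\Psi$ is $O(1)$-Lipschitz and
$$\tfrac13|\xi|^2\le\Psi\le\tfrac43|\xi|^2 .$$

Since $g=\gamma+O(|\xi||r|)$ and $\partial w[v]=\partial^2F(\theta)[\xi,v]$, Taylor expansion gives
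$$\begin{aligned}|g|^2&=\langle r,\Theta_*r\rangle+2I_1+O(|\xi|^2|r|^2),\\ r'&=r-\Theta r+\tfrac12B[\gamma,\gamma]+O(|\xi||r|^2),\\ w'-w&=-B[\xi,\gamma]+\tfrac12B[\gamma,\gamma]+O(|\xi|^2|r|).\end{aligned}$$
In particular,
$$r+r'=Er+O(|\xi||r|),\qquad \Theta_*^{-1}r'=-\tfrac12r+O(|Er|+|\xi||r|).$$

Let $\Delta$ denote the change over one step. Let $\equiv$ denote equality up to $O(|\xi||r||Er|+|\xi|^2|r|^2)$. Then
$$\begin{aligned}\Delta|\xi|^2&=-2\langle r,r+w\rangle+|g|^2&&\equiv-\langle r,Er\rangle+2I_1-2\langle r,w\rangle,\\ \Delta|r|^2&=|r+r'|^2-2\langle r,r+r'\rangle&&\equiv|Er|^2-2\langle r,Er\rangle+4I_1-I_2,\\ \Delta\langle r,\Theta^{-1}w\rangle&\equiv\langle r'-r,\Theta^{-1}w\rangle+\langle\Theta_*^{-1}r',w'-w\rangle&&\equiv-\langle r,w\rangle+\tfrac12I_1-\tfrac14I_2 .\end{aligned}$$
Also $\Delta I_2\equiv-2I_2$, because $I_2$ is a fixed cubic form in $r$.

In $\Delta\Psi$, the terms $\langle r,w\rangle$, $I_1$ and $I_2$ cancel. What remains is
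$$\Delta\Psi\equiv-\tfrac12\langle r,Er\rangle-\tfrac14|Er|^2 .$$
By Young's inequality, the error is at most $\frac14|Er|^2+O(|\xi|^2|r|^2)$. For $|\xi|\le\sqrt\varepsilon M^{-c_0}$, we obtain
$$\Delta\Psi\le-\tfrac14\langle r,Er\rangle .$$

The kicks add at most $d^2$ to $\Psi$ in total. By induction, $\Psi\le\frac73d^2$ and $|\xi|\le3d$ throughout. Summing the decrements gives the stated bounds.

Finally, a step without a kick changes $\theta-J^\top\Theta^{-1}r$ by $O(|r|^2)$. Since $\sum|r_t|^2<\infty$, this quantity converges and $r_t\to0$. Hence $\theta_t$ converges to a zero. $\square$

## B Analysis of warm-up

Fix $0<s<s_0$, constants $\Gamma,R_0\ge1$, and a zero $\theta_0$ with $S(\theta_0)\le s_0$. Put $R=2R_0\exp(55\Gamma s_0)$. Let $\mathcal Z$ be the set of zeros with $|\theta-\theta_0|\le R$ and $S(\theta)\le s_0+1$. Assume that $F$ is $M$-regular at every point of $\mathcal Z$, where $M\ge\max\{R,\Gamma,s_0,2/s\}$.

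Call $\theta\in\mathcal Z$ *movable* if, for each $0<h\le1/M$, there is a zero $\theta_h$ with
$$|\theta_h-\theta|\le\Gamma h\,(R_0+|\theta-\theta_0|),\qquad S(\theta_h)\le\max\{S(\theta),s\}-h .$$

**Proposition B.1.** *There are an absolute $c_1$ and a constant $C=C(s,s_0,\Gamma)$ such that, for $\delta\le M^{-c_1}$, the following hold with probability at least $1-1/p$. Set $t_0=0$ and $\bar\theta_0=\theta_0$. As long as $j<m$ and $\bar\theta_j$ is movable:*

1. *There are a time $t_{j+1}$ in stage $j+1$ and a zero $\bar\theta_{j+1}\in\mathcal Z$ with $|\theta_{t_{j+1}}-\bar\theta_{j+1}|\le\delta$ and $S(\bar\theta_{j+1})\le s_{j+1}+2\delta$.*
2. *From time $t_j$ to the end of stage $j+1$, the run stays within $C\delta R_0$ of a zero $\theta_*^j$ with $S(\theta^j_*)\le s_{j+1}-\delta$. Over this period it costs at most $C\delta R_0^2$, and*
$$\sum_t\langle r_t,(2-\eta_t\Theta(\theta_*^j))r_t\rangle\le C\delta^2R_0^2 .$$

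*If $\bar\theta_0,\dots,\bar\theta_{m-1}$ are all movable, the run attains $s+\sqrt\delta$ at cost at most $CR_0^2$.*

*Proof.* Take $c_1$ so large that each $O(\cdot)$ factor below is at most $\delta^{-1/4}$. Put $R_j=R_0+|\bar\theta_j-\theta_0|$ and $d_j=5\Gamma\delta R_j$. We argue by induction on $j$, including the bound $R_j\le R/2$.

*Trapping.* Movability with $h=4\delta$ gives a zero $\theta_*^j\in\mathcal Z$ within $d_j$ of $\theta_{t_j}$, with sharpness at most $s_{j+1}-\delta$. Its stability margin is at least $\delta/s_0$ for both step sizes $2/s_j$ and $2/s_{j+1}$.

Apply Lemma A.1 to the rest of stage $j$ with $d=d_j$, and then to stage $j+1$ with $d=3d_j$. Its hypotheses hold because $\delta\le d_j=O(\delta)$ and the kicks in a stage total $\delta^3$. The run stays within $9d_j$ of $\theta_*^j$, and part 2 follows. In particular, stage $j+1$ costs at most $1$.

*A quiet block exists.* Put $\omega=\delta^2/T$. Call a block starting at time $t$ *quiet* if $|\theta_{t+i}-\theta_t|\le\omega$ for all $i\le T$. In a block that is not quiet, $\sum\eta|\nabla\mathcal L|\ge\omega/2$. By Cauchy–Schwarz, such a block costs at least $\omega^2/O(T)>1/\nu$. Hence stage $j+1$ contains a quiet block. Let $t=t_{j+1}$ be its starting time.

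Its first step shows that $|\nabla\mathcal L(\theta_t)|=O(\omega)$. Regularity then gives $|r_t|=O(\omega)$. Integrating $\dot\theta=-J^\top\Theta^{-1}r_t$ from $\theta_t$ for unit time produces a zero $\bar\theta_{j+1}$ at distance $O(\omega)\le\delta$.

The Hessian $\mathsf H=\nabla^2\mathcal L(\theta_t)$ equals $J^\top J+O(\omega)$. Therefore $\mathsf H\succeq-\delta$ and $S(\bar\theta_{j+1})\le\lambda_1(\mathsf H)+\delta$. It remains to exclude $\lambda_1(\mathsf H)\ge s_{j+1}+\delta$.

*Unstable blocks are rarely quiet.* Condition on the start $\theta_t$ of any block with step size $\eta$. Suppose $\theta_t$ lies within $1/(2M)$ of $\mathcal Z$, and its Hessian satisfies $\mathsf H\succeq-\delta$ and $\lambda_1(\mathsf H)\ge2/\eta+\delta$. Let $v$ be a unit top eigenvector. Then
$$\rho:=\|I-\eta\mathsf H\|=|(I-\eta\mathsf H)v|\ge1+\eta\delta .$$

Suppose two kicks differing by $xv$ both give quiet blocks. At each later step, the difference of the two trajectories is multiplied by $I-\eta\mathsf H+E_i$, where $\|E_i\|=O(\omega)\le1/(4T)$. Expanding the product shows that the final difference has norm at least
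$$\big[2\rho^{T-1}-(\rho+\tfrac1{4T})^{T-1}\big]|x|\ge\tfrac12\rho^{T-1}|x| .$$
It is also at most $2\omega$. So the quiet kicks meet each line parallel to $v$ in a set of diameter at most $4\omega\rho^{1-T}$.

A uniform kick lies in such a set with probability at most $4p\,\omega\rho^{1-T}/\sigma$. By (2), $\rho^{T-1}\ge p^{1/\sqrt\delta}$. A union bound over the $m\nu$ blocks therefore has total probability at most $1/p$.

*Growth of the radius.* We have $|\bar\theta_{j+1}-\bar\theta_j|\le\delta+10d_j\le11d_j$. Hence $R_{j+1}\le(1+55\Gamma\delta)R_j$. Since $m\delta\le s_0$, this keeps $R_{j+1}\le R/2$ and closes the induction.

Summing part 2 over $j$ bounds the total cost. By Lemma A.1, the last stage converges to a zero within $O(\delta)$ of $\theta_*^{m-1}$. Its sharpness is at most $s+\sqrt\delta$. $\square$

## C Proof of Theorem 3.1

Choose $s_0\ge s+1$ above the bound on $S(\theta_0)$ given by $\kappa$. The map $U\mapsto H=UX$ changes distances by at most a constant factor, so we work with $(W,H)$.

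At a zero with $S\le s_0+1$, the inequality $D\succeq\beta$ bounds $\|K\|$ and $\|A\|$. The inequality $Z^\top Z\preceq\|K\|A$ then bounds $\|A^{-1}\|$. Since $\Theta\succeq\beta^2I\otimes A$, the map $F$ is $CM_0$-regular there. Likewise, $\|A\|$ and $\|A^{-1}\|$ are bounded whenever $\Lambda(A)\le s_0+1$.

Every zero can be written as
$$H=OA^{1/2},\qquad W=ZA^{-1/2}O^\top+V,\qquad O^\top O=I_k,\qquad VO=0. \tag{7}$$
Conversely, every such triple $(O,A,V)$ defines a zero, and $K=ZA^{-1}Z^\top+VV^\top$.

### C.1 Convexity and clipping

**Lemma C.1.** *Let $\theta,\theta^\dagger$ be zeros of sharpness at most $s_0+1$, and let $\lambda\in[0,1]$. There is a zero $\theta_\lambda$ with*
$$|\theta_\lambda-\theta|\le C\lambda(1+|\theta^\dagger-\theta|),\qquad S(\theta_\lambda)\le(1-\lambda)S(\theta)+\lambda S(\theta^\dagger).$$

*Proof.* Choose an orthogonal $Y$ with $YO^\dagger=O$ and $\operatorname{rank}(Y-I)\le2k$. Replacing $\theta^\dagger$ by $(W^\dagger Y^\top,YH^\dagger)$ moves it by at most $C$ and preserves its NTK. We may therefore assume $O^\dagger=O$.

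Now interpolate $A$ and $V$ linearly in (7). The distance bound follows because $A^{\pm1/2}$ is Lipschitz in the relevant range. The maps $A\mapsto A^{-1}$ and $V\mapsto VV^\top$ are convex in the semidefinite order. Since $\Theta(K,A)$ is linear and monotone, the sharpness bound follows. $\square$

**Lemma C.2.** *Let $\theta=(W,H)$ be a zero of sharpness at most $s_0+1$. Suppose $\Lambda(A)<s'\le s_0+1$, and $\Theta(WW^\top,A)$ has at most $N$ eigenvalues above $s'$. Then some zero within $C\sqrt{1+N}$ of $\theta$ has sharpness at most $s'$.*

*Proof.* Take $O,V$ from the representation (7) of $\theta$. Put
$$\Theta^\flat=\Theta(ZA^{-1}Z^\top,A),\qquad G=D(V\otimes\Sigma^{1/2}).$$
Since $VV^\top\preceq WW^\top$, the matrix $\Theta^\flat+GG^\top$ has at most $N+k^2$ eigenvalues above $s'$. By Sylvester's law of inertia, $(s'-\Theta^\flat)^{-1/2}G$ has at most $N+k^2$ singular values above $1$.

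The corresponding right singular vectors lie in $\mathcal U\otimes\mathbb R^k$, where $\mathcal U$ is a subspace of the row space of $V$ with $\dim\mathcal U\le k(N+k^2)$. Let $P$ project onto $\mathcal U$. Then $PO=0$, so $(O,A,V(I-P))$ defines a zero.

Its NTK is $\Theta^\flat+G((I-P)\otimes I)G^\top\preceq s'$. Its distance from $\theta$ is at most $C+C\|V\|\sqrt{\dim\mathcal U}$. $\square$

### C.2 Upper bound

Lemma C.2 gives a zero $\theta^\dagger$ with $S(\theta^\dagger)\le s-3\varepsilon/4$ and $|\theta^\dagger-\theta_0|\le C\sqrt{1+N}$. Take target level $s-\varepsilon/2$ and $R_0=\sqrt{1+N}$.

Lemma C.1 with $\lambda=4h/\varepsilon$ shows that every zero in $\mathcal Z$ is movable, with $\Gamma$ depending only on the permitted constants. Proposition B.1 with $M=C(M_0+N)$ proves part (a).

### C.3 Lower bounds

Let $(W,H)$ be any zero of sharpness at most $s$, and put $A=H^\top H$. Then $\Lambda(A)\le s$, so $N(s)<\infty$. Moreover, $\Theta(K_0,A)$ has at least $N':=N(s+\varepsilon)$ eigenvalues above $s+\varepsilon$.

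*Number of steps.* Each gradient step changes the outer weight by a matrix of rank at most $k$. Suppose $\theta_t$ is within $c$ of $(W,H)$. Then $W-W_0$ is a matrix of rank at most $kt$ plus a matrix of norm at most $2c$.

The matrix $D[W\otimes\Sigma^{1/2},\ I\otimes A^{1/2}]$ has norm at most $\sqrt s$. For small $c$, its analogue with $W_0$ therefore has at most $k^2t$ singular values above $\sqrt{s+\varepsilon}$. Thus $k^2t\ge N'$.

*Cost.* Suppose the run converges to $(W,H)$. View output vectors as $\ell\times k$ matrices. Within the span of the eigenvectors of $\Theta(K_0,A)$ above $s+\varepsilon$, impose the $k^2$ constraints $Z^\top(Dv)=0$. Choose an orthonormal basis $v_1,\dots,v_{N''}$ of the resulting space, so that $N''\ge N'-k^2$. Put
$$\Xi=\sum_i(Dv_i)\Sigma(Dv_i)^\top\in\mathbb R^{\ell\times\ell}.$$
Then $\Xi\succeq0$, $\Xi Z=0$ and $\operatorname{Tr}\Xi\le CN''$. Bessel's inequality gives $\|\Xi\|\le\operatorname{Tr}\Sigma$. Comparing the initial and final quadratic forms on the $v_i$ gives
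$$\operatorname{Tr}\Xi(K_0-WW^\top)\ge\varepsilon N''. \tag{8}$$

At time $t$, let $z=W_tH_t$, and let $\rho$ be the entrywise product of $\phi'(z)$ and $r_t$. Then $|\rho|\le|r_t|$ and $|z-Z|\le|r_t|/\beta$. The gradient step subtracts $\eta_t\rho H_t^\top$ from $W_t$. It lowers $\operatorname{Tr}\Xi W_tW_t^\top$ by at most
$$2\eta_t\langle\Xi\rho,z\rangle=2\eta_t\langle\Xi\rho,z-Z\rangle\le C\eta_t\mathcal L(\theta_t).$$

A kick changes $x_t:=|\Xi^{1/2}W_t|$ by at most $C|\zeta_t|$. Hence $\min\{x_t,x_0\}^2$ falls by at most $C\eta_t\mathcal L(\theta_t)+Cx_0|\zeta_t|$ per step. Since $x_0\le C\sqrt{N''}$, equation (8) gives
$$\varepsilon N''\le C\mathcal C+C\sqrt{N''}.$$
This proves part (b). $\square$

## D Proof of Theorem 3.2

We use one published fact (Silverstein & Choi, 1995; Bai & Silverstein, 1998). Let $V$ be $\ell\times(n-1)$ with independent $\mathcal N(0,1/n)$ entries. Let $\mathsf T$ be an independent diagonal matrix whose entries are i.i.d. copies of a bounded variable $t\ge0$ with essential supremum $\bar t>0$. Then the spectral law of $V^\top\mathsf TV$ converges. The upper endpoint of its support is
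$$\inf_{0<x<1/\bar t}\Big(\frac1x+\alpha\,\mathbb E\frac t{1-xt}\Big), \tag{9}$$
and the largest eigenvalue converges to this endpoint.

Write $u_0=h/\sqrt n$ and $V_0=W_0(I-u_0u_0^\top)$. Then $\sqrt nZ$ is standard Gaussian, $V_0$ is independent of $Z$, and $K_0=ZZ^\top+V_0V_0^\top$. With probability tending to one, Theorem 3.1 applies with constant $\kappa$ and $M_0\le n^3$. Indeed, all preactivations are at least $n^{-3/2}$ from the breakpoints. For frozen gates, $M_0=\beta=1$.

Let $z_i$ be the entries of $\sqrt nZ$, and let $\chi_i$ be the squared gates. Fix $a>0$.

*The floor.* We have $\Lambda(a)<s$ exactly when
$$s>a\max_i\chi_i\quad\text{and}\quad\frac1n\sum_i\frac{z_i^2\chi_i}{s-a\chi_i}<a .$$
The law of large numbers and strict monotonicity in $s$ give
$$\Lambda(a)\to\Lambda_\infty(a):=\inf\{s:Q_s(a)<a\}.$$

*The bulk.* For $s>a\bar\chi$, put $\mathsf T=\operatorname{diag}(\chi_i/(s-a\chi_i))$. By inertia, the number of eigenvalues of $\Theta(V_0V_0^\top,a)$ above $s$ equals the number of eigenvalues of $V_0^\top\mathsf TV_0$ above $1$. The endpoint (9) is $\inf_{x>0}(1/x+P_s(a+x))$, which is strictly decreasing in $s$.

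Let $b(a)$ be the infimum of those $s$ for which this endpoint is below $1$. Note that $b(a)\ge(a+1)\bar\chi$. For $s>b(a)$, with probability tending to one, no eigenvalue of $\Theta(V_0V_0^\top,a)$ exceeds $s$. For $s<b(a)$, at least $cn$ eigenvalues do. By (4),
$$s_{\min}=\inf_a\Lambda_\infty(a),\qquad s_*=\inf_a\max\{\Lambda_\infty(a),b(a)\}.$$

*The three regimes.* If $s>s_*$, choose $a$ and $\varepsilon$ with $\Lambda_\infty(a),b(a)<s-\varepsilon$. Restoring the rank-one term $ZZ^\top$ gives $N(s-\varepsilon)\le1$. If only $s>s_{\min}$, we still have $N(s-\varepsilon)\le\ell$ for small $\varepsilon$.

Suppose $s<s_*$, and take $s+3\varepsilon<s_*$. All $a$ with $\Lambda(a)\le s+\varepsilon$ lie in a fixed compact subinterval of $(0,\infty)$. On it, $\Lambda(a)$ and $\Theta(K_0,a)$ are uniformly Lipschitz. Choose a finite net that approximates both within $\varepsilon$.

A net point $a'$ next to an admissible $a$ has $\Lambda_\infty(a')<s+3\varepsilon$, and hence $b(a')\ge s_*$. So $\Theta(K_0,a')$ has at least $cn$ eigenvalues above $s+2\varepsilon$. Therefore $N(s+\varepsilon)\ge cn$. If $s<s_{\min}$, the same net argument shows that no $a$ is admissible.

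Theorem 3.1 now gives parts 1–3. The length bounds follow from (2), since $\delta$ can be a fixed negative power of $n$, and a constant in part 1 with frozen gates.

*Comparison with the local threshold.* We have $S(\theta_0)\ge b(1)-o(1)$. Testing on a top eigenvector of $\Theta(ZZ^\top,1)$, which is independent of $V_0$, also gives $S(\theta_0)\ge\Lambda_\infty(1)+\beta^2-o(1)$.

The function $\Lambda_\infty$ is continuous, and $b(a)\le b(1)-\beta^2(1-a)$ for $a<1$. Taking $a$ slightly below $1$ yields $S(\theta_0)\ge s_*+c$. $\square$

## E Proof of Theorem 3.3

Here $F=Wu-Z$, the number of rows is $(y+o(1))n$, and $|Z|^2\to e$. At every point, $\Theta=K+a$ with $a=|u|^2$. As in Appendix C.2, Proposition B.1 applies with $R_0=\sqrt n$ and $M=O(\sqrt n)$, and every zero in $\mathcal Z$ is movable.

Call the period from $t_j$ to $t_{j+1}$ *leg $j$*. The last leg continues forever. Write $\tau_j=\tau(s_j)$. All $o(1)$ terms below are uniform in $j$ and $t$.

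### E.1 The oscillation stays at the spectral edge

On leg $j$, the iterates are within $O(\delta\sqrt n)=o(1)$ of $\bar\theta_j$ and $\theta_*^j$. In particular, $|r_t|=o(1)$. Part 2 of Proposition B.1 gives
$$\sum_t|r_t|^2=O(n),\qquad\sum_t|(K_t+a_t-s_j)r_t|^2=o(n), \tag{10}$$
where $j$ is the leg containing $t$. For the second estimate, we used $|Er|^2\le2\langle r,Er\rangle$ for $0\preceq E\preceq2$.

Put $\hat z=Z/|Z|$. At $\bar\theta_j$, we have $ZZ^\top/a\preceq K\preceq s_j+2\delta-a$. Hence, on leg $j$,
$$\frac e{\tau_j}-o(1)\le a_t\le\tau_j+o(1),\qquad K_t\preceq\tau_j+o(1),\qquad\langle\hat z,K_t\hat z\rangle\ge\frac e{a_t}-o(1). \tag{11}$$

Fix a small $\varepsilon>0$. Call leg $j$ *slack* if $a\ge e/\tau_j+\varepsilon$ at $\bar\theta_j$. In that case put $a^\dagger=a-\varepsilon/2$. Both $\|K+a^\dagger\|$ and $\Lambda(a^\dagger)=a^\dagger+|Z|^2/a^\dagger$ are below $s_j-c_\varepsilon$.

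Lemma C.2 with $N=0$ gives a zero within distance $C$ of $\bar\theta_j$ whose sharpness is at most $s_j-c_\varepsilon$. Lemma C.1 then gives a zero within $C_\varepsilon\delta$ whose sharpness is at most $s_j-2\delta$. Applying Lemma A.1 with this closer zero shows that the leg costs at most $C_\varepsilon\delta$. All slack legs together cost at most $C_\varepsilon$.

On the remaining legs, (11) gives $|a_t-e/\tau_j|\le2\varepsilon$ and $|(K_t-\tau_j)\hat z|^2\le C\varepsilon$. Combine this with (10), and let $\varepsilon\to0$ after $n\to\infty$. We obtain
$$\sum_t\Big(|(K_t-\tau_j)r_t|^2+\big[(a_t-e/\tau_j)^2+|(K_t-\tau_j)\hat z|^2\big]|r_t|^2\Big)=o(n). \tag{12}$$

### E.2 The spectrum below the edge is preserved

Let $\Pi=I-\hat z\hat z^\top$ and $L_t=\Pi K_t\Pi$. Since $\Pi W_tu_t=\Pi r_t$, a gradient step changes $L_t$ by exactly
$$-\eta_t(2-\eta_ta_t)\,\Pi r_t(\Pi r_t)^\top .$$
Also,
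$$(L_t-\tau_j)\Pi r_t=\Pi(K_t-\tau_j)r_t-\langle r_t,\hat z\rangle\,\Pi(K_t-\tau_j)\hat z .$$
So (12) gives $\sum_t|(L_t-\tau_j)\Pi r_t|^2=o(n)$.

Fix $s'\in[s,s_0]$ and a smooth $\Phi$ with compact support in $(-\infty,\tau(s'))$. On legs with $s_j\ge s'$, we have $|\Phi'(x)|\le C(x-\tau_j)^2$. A gradient step therefore changes $\operatorname{Tr}\Phi(L_t)$ by at most
$$C|(L_t-\tau_j)\Pi r_t|^2+C|r_t|^4 .$$
These changes sum to $o(n)$. The kicks contribute at most $C\sqrt n\sum|\zeta_t|=o(n)$.

The matrices $L_t$ and $K_t$ differ by rank at most two. Thus, when the run reaches level $s'$, the limiting spectral law of $K_t$ agrees with $\mu$ below $\tau(s')$. By (11), it has no mass above $\tau(s')$. It is therefore the law of $\min\{\lambda,\tau(s')\}$, and
$$\frac1n\operatorname{Tr}K_t\longrightarrow y\int\min\{\lambda,\tau(s')\}\,d\mu(\lambda). \tag{13}$$
Taking $s'=s$ proves the first claim.

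### E.3 The cost

A gradient step lowers $\operatorname{Tr}K-a$ by exactly $\eta^2(\langle r,Kr\rangle-a|r|^2)$. Put $w(t)=(t^2+e)/(t^2-e)$, and recall that $2/s_j=2/(\tau_j+e/\tau_j)$. By (10), (12) and Cauchy–Schwarz, the decrease of $\operatorname{Tr}K$ over any time interval is
$$\sum_t\frac{4\,\eta_t\mathcal L(\theta_t)}{w(\tau_j)}+o(n).$$

The function $w\circ\tau$ is positive and continuous on $[s,s_0]$. Partition this interval into finitely many pieces, apply (13) at their endpoints, and then refine the partition. The derivative of $\int\min\{\lambda,t\}\,d\mu$ in $t$ is $\mu((t,\infty))$, and $\tau(s_0)\ge b$ by (11). The resulting Riemann sums converge to (6). $\square$

## F Proof of Theorem 3.4

Take target level $\varepsilon/2$, $R_0=\sqrt N$, and $\Gamma=1+(2/\varepsilon)(1+\sqrt k\,\|W_0\|)$. The set $\mathcal Z$ is compact. On it, $WH=Z$ implies that $H$ has rank $k$, so $\Theta\succ0$. Hence $F$ is $M$-regular on $\mathcal Z$ for all large $M$.

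We show that $\theta\in\mathcal Z$ is movable whenever
$$S:=S(\theta)>\max\{\lambda_{N+1}(\Theta(\theta)),\Lambda(\theta)\}+\varepsilon .$$
Let $\mathcal V$ be the span of the top $N$ eigenvectors. Let $P$ project onto the span of the columns of $Dv$ for $v\in\mathcal V$, so that $\operatorname{rank}P\le kN$. Put
$$V=W-W^\flat,\qquad W_\lambda=W-\lambda PV .$$
Since $VH=0$, the point $(W_\lambda,\vartheta)$ is a zero. Write $\Theta_\lambda$ for its NTK. Because $V$ is $W$ multiplied on the right by an orthogonal projection,
$$|W_\lambda-W|\le\lambda|PW|\le\lambda\big(\sqrt{kN}\,\|W_0\|+|\theta-\theta_0|\big).$$

At fixed $\vartheta$, the form $\langle v,\Theta v\rangle$ is a convex function of $W^\top(Dv)$. For $v\in\mathcal V$, we have
$$W_\lambda^\top(Dv)=((1-\lambda)W+\lambda W^\flat)^\top(Dv).$$
Hence $\langle v,\Theta_\lambda v\rangle\le(S-\lambda\varepsilon)|v|^2$ on $\mathcal V$.

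By compactness, $\|\Theta_\lambda-\Theta\|\le C'\lambda$ uniformly on $\mathcal Z$. For $v=v_1+v_2$ with $v_1\in\mathcal V$ and $v_2\perp\mathcal V$, it follows that
$$\langle v,\Theta_\lambda v\rangle\le(S-\lambda\varepsilon)|v_1|^2+2C'\lambda|v_1||v_2|+(S-\varepsilon+C'\lambda)|v_2|^2 .$$
For $\lambda$ below a threshold depending only on $C'$ and $\varepsilon$, this is at most $(S-\lambda\varepsilon/2)|v|^2$. Taking $\lambda=2h/\varepsilon$ and $M$ large proves movability.

Apply Proposition B.1. If some $\bar\theta_j$ is not movable, the first such zero satisfies the required inequality. Otherwise $S(\bar\theta_m)\le\varepsilon/2+2\delta\le\varepsilon$, and $\bar\theta_m$ satisfies it. In both cases, the cost up to that time is at most $CR_0^2=CN$, where $C$ does not depend on $M$. $\square$
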